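# Sharp Thresholds for Variable Selection in Multivariate Response Regression with Arbitrarily Weak Hidden Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that adjust a multivariate regression for hidden variables usually begin by estimating their loadings, which requires the hidden variables to be strong. We determine what can be learned without this requirement. In the model $Y=(\Psi^*)^TX+(B^*)^TZ+E$ of Bing, Ning and Xu, with $n$ samples, $m$ responses and $p$ features, we ask how large a row of $\Theta^*=\Psi^*P_{B^*}^\perp$ must be to be distinguished from confounding. We assume homoscedastic Gaussian errors, at most $K$ hidden variables, and a fixed bound $\gamma$ on their partial association with a null feature. We also take $m$ and $N=n-p+1$ to be polynomially related.

For $m\ge N$ and all $1\le K\le\sqrt N$, the minimax separation in normalized squared norm has order $N^{-1/(4K+2)}/(K\wedge\log N)^2$. For $d=m\wedge N$ and $\log d\ll K\le\sqrt d$, it equals $(1+o(1))\pi^2\gamma^2/\log^2d$. This is also the exact threshold for support recovery when $p\le n/2$. A polynomial-time procedure attains the same constant for nearly orthogonal designs with $p\gg n$, provided the sparsity, $K$ and $\log p$ are $(m\wedge n)^{o(1)}$. For fixed $K$ and $m\ge N$, the rate of an oracle who knows $B^*$ is attained once the hidden variables reach any fixed fraction of the threshold at which principal components detect them. When $m\ge n^2$, the results extend to heteroscedastic and correlated Gaussian errors with no dominant eigenvalue.

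## 1. Introduction

When many responses are recorded on the same subjects, part of their variation is often driven by unmeasured quantities, such as batch or cell composition. A feature correlated with these quantities can appear significant although it has no direct effect. Bing, Ning and Xu [4] study this problem through the model
$$\mathbf Y=\mathbf X\Psi^*+\mathbf ZB^*+\mathbf E. \tag{1.1}$$
Here $\mathbf Y\in\mathbb R^{n\times m}$ and $\mathbf X\in\mathbb R^{n\times p}$ are observed, while $\mathbf Z$ is hidden and may depend on $\mathbf X$ in any way. They show that $\Psi^*$ is not identifiable, but that its projection $\Theta^*=\Psi^*P_{B^*}^\perp$ away from the row space of $B^*$ is. They estimate $\Theta^*$ by the HIVE algorithm. Their discussion leaves open both hypothesis testing and the signal strength needed for variable selection.

HIVE, like surrogate variable analysis (SVA), estimates $P_{B^*}$ from regression residuals. This works only for strong hidden variables. With noise variance $\tau^2$, the relevant scale for their eigenvalues is the Baik–Ben Arous–Péché (BBP) threshold $\tau^2\sqrt{m/n}$. When $m\asymp n$, a single hidden variable below this threshold is asymptotically orthogonal to the leading principal component, and the sample eigenvalues cannot consistently reveal its presence [2, 14, 15].

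Such a variable is not harmless. It can give a null feature an apparent effect with squared norm of order $\tau^2\sqrt{m/n}$. That is $\sqrt n$ times the smallest effect detectable when $B^*$ is known. We therefore ask how large a row of $\Theta^*$ must be when the hidden variables may have any strength.

### 1.1. Our contributions

**Minimal signal strength.** We measure row $j$ by $q_j$, defined in (2.2). For an orthonormal design with $p=o(n)$, it is asymptotically $\|\Theta^*_{j\cdot}\|_2^2$ divided by the BBP threshold. Under the conditions in the abstract, the smallest detectable $q_j$ is as follows.

| Hidden variables | Range | Minimax separation |
|---|---|---|
| $B^*$ known (classical) | $K\le m/2$ | $\asymp N^{-1/2}$ |
| any strength | $m\ge N$, $1\le K\le\sqrt N$ | $\asymp N^{-1/(4K+2)}/(K\wedge\log N)^2$ |
| any strength | $\log d\ll K\le\sqrt d$ | $(1+o(1))\,\pi^2\gamma^2/\log^2d$ |
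| at least $\theta$ times the BBP threshold | $m\ge N$, $K$ fixed | $\asymp N^{-1/2}\{(\theta\wedge1)\vee N^{-1/(4K+2)}\}^{-2K}$ |

Every entry tends to zero. One can therefore detect a direct effect much smaller than the bias from hidden variables that principal components miss. By the last row, the rate has no phase transition at the BBP threshold when $K$ is fixed.

**A procedure that does not estimate $B^*$.** We express $q_j$ as the mass at zero of a spectral measure. A transform of this measure can be estimated outside the unit disk, and we recover the mass at zero by analytic extrapolation. The test with the sharp constant needs one singular value decomposition and a one-dimensional integral.

**Variable selection.** The sharp constant also governs exact support recovery for $p\le n/2$. For $p\gg n$, we give necessary and sufficient signal strengths under sparse eigenvalue and sparsity conditions (Theorem 7).

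### 1.2. Related literature

The guarantees we know for model (1.1) need hidden variables far above the BBP threshold. Let $\Lambda_K$ be the smallest hidden eigenvalue and take $\tau\asymp1$.

- The bound for $P_{B^*}$ in [4] vanishes only if $\Lambda_K\gg m\sqrt{\log m/n}$.
- The inference results of [3, 17] take $\Lambda_K\asymp m$.
- McKennan and Nicolae [13] allow weaker variables, with $\Lambda_K\gtrsim m/n$ and $\Lambda_K\gg\sqrt n$.

The papers [3, 13, 17] test single entries, whereas we test whole rows. In a different panel model, Armstrong, Weidner and Zeleneev [1] allow arbitrarily weak factors by bounding the bias they cause. Our $\gamma$ is a partial $R^2$ sensitivity parameter of the kind used in [7, 19]. To our knowledge, none of the last three rows of the table was known.

Several of our tools have precedents. Janzing and Schölkopf [11] detect confounding through the spectral measure of the feature covariance at a regression vector. Kong and Valiant [12] estimate moments of such measures from few samples, and Bloemendal et al. [5] show that subcritical spikes leave a trace in sample eigenvectors. Theorem 2 is a variant of known resolvent approximations [9], with a relative error that is uniform in the signal size and the aspect ratio. Stable analytic continuation is discussed in [16].

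Lower bounds by moment matching and Hermite polynomials appear in [6], and exponents resembling $1/(4K+2)$ arise for finite mixtures [10, 18]. Our two hypotheses are both far from pure noise, so we compare them along a path of characteristic functions.

### 1.3. Outline

Section 2 formulates the problem and gives the procedures. Section 3 states the guarantees, and Section 4 treats heteroscedastic noise. Proofs are in Appendices A–C.

### 1.4. Notation

We write $P_{\mathbf X}^\perp$ for the projection onto the orthogonal complement of the columns of $\mathbf X$, and $\mathbf X_J$ for the columns in $J$. The support of $\Theta^*$ is $S_*=\{j:\Theta^*_{j\cdot}\ne0\}$. An unmarked norm is the Euclidean or operator norm. Transposes do not involve complex conjugation. The constant $C$ may change from line to line.

## 2. Identifiability and testing under homoscedastic noise

### 2.1. Identifiability through a spectral measure

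We condition on $(\mathbf X,\mathbf Z)$ and write (1.1) as
$$\mathbf Y=\mathbf X\Theta^*+\mathbf H+\mathbf E,\qquad \mathbf H=\mathbf ZB^*+\mathbf X\Psi^*P_{B^*}. \tag{2.1}$$
Note that $\Theta^*\mathbf H^T=0$.

**Assumption 1.** The entries of $\mathbf E$ are independent $N(0,\tau^2)$, with $\tau$ unknown.

**Assumption 2.** $\operatorname{rank}(\mathbf X)=p$ and $\operatorname{rank}(P_{\mathbf X}^\perp\mathbf H)=\operatorname{rank}(B^*)\le K$.

The second part of Assumption 2 is the sample form of the identifiability condition in [4]. The case $p>n$ is treated in Section 3.2.

Put $N=n-p+1$, $d=m\wedge N$, $c=\sqrt{m/N}$ and $b=\tau^2\sqrt{mN}$. Fix a feature $j$. Write its residual on the other features as $\sqrt{n_j}\,x_j$ with $\|x_j\|=1$, and define
$$q_j=\frac{n_j\|\Theta^*_{j\cdot}\|_2^2}{\tau^2\sqrt{mN}}. \tag{2.2}$$
Let $\gamma_j$ be the smallest number such that $|x_j^T\mathbf Hv|\le\gamma_j\|P_{\mathbf X}^\perp\mathbf Hv\|$ for all $v$. When $\Psi^*_{j\cdot}=0$, the ratio $\gamma_j^2/(1+\gamma_j^2)$ is the partial $R^2$ of feature $j$ on the hidden variables.

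Let $\Lambda_k$ be the non-zero eigenvalues of $N^{-1}\mathbf H^TP_{\mathbf X}^\perp\mathbf H$. The *strengths* are $t_k=\Lambda_k/(\tau^2c)$, so that the BBP threshold is $t_k=1$. For a fixed, known $\gamma>0$ we test
$$H_0:\ \Theta^*_{j\cdot}=0,\ \gamma_j\le\gamma\qquad\text{against}\qquad H_1:\ q_j\ge\rho.$$
Some bound on $\gamma_j$ under $H_0$ is unavoidable, because one more hidden variable, nearly collinear with feature $j$, can imitate any direct effect. No such bound is imposed under $H_1$.

Let $O$ be an orthonormal basis of the range of $P_{\mathbf X}^\perp$. Set $\widetilde{\mathbf Y}=[x_j,O]^T\mathbf Y\in\mathbb R^{N\times m}$ and $M=b^{-1/2}\,\mathbb E\widetilde{\mathbf Y}$. Denote the first row of $M$ by $f^T$ and the remaining rows by $M_2$. For a finite measure $\mu$ on $[0,\infty)$, define
$$\phi_\mu(\zeta)=\int\frac{\zeta}{\zeta-t}\,d\mu(t),\qquad\text{and let}\qquad g(\zeta)=e_1^T(\zeta-MM^T)^{-1}e_1 .$$

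**Proposition 1.** *Under Assumption 2, let $\mu$ be the spectral measure of $M_2^TM_2$ at the vector $f$. Then $\mu$ is supported on $0$ and the strengths $t_k$, and*
$$\mu(\{0\})=q_j,\qquad \int_{t>0}t^{-1}d\mu=\gamma_j^2,\qquad \phi_\mu(\zeta)=\zeta-1/g(\zeta).$$

Indeed, $M_2=b^{-1/2}O^T\mathbf H$ has the same row space as $B^*$, and $f=b^{-1/2}(\sqrt{n_j}\,\Theta^*_{j\cdot}+\mathbf H^Tx_j)$. This gives the first two identities. The third is the Schur complement formula.

### 2.2. Estimation of $\phi_\mu$

Let $\epsilon$ be a small tuning parameter. Among the $d$ leading eigenvalues of $\widetilde{\mathbf Y}\widetilde{\mathbf Y}^T$, discard the $\lceil2\epsilon d\rceil$ largest and the $\lceil2\epsilon d\rceil$ smallest. Let $\hat a$ be the mean of the rest, and put $\hat\tau^2=\hat a/(m\vee N)$. On $\mathbb U=\{|\zeta|>1,\ \Im\zeta>0\}$ define
$$\hat g(\zeta)=\Big(1+\frac1{c\zeta}\Big)e_1^T\Big(\zeta+\frac1\zeta+c+\frac1c-\frac{\widetilde{\mathbf Y}\widetilde{\mathbf Y}^T}{\hat\tau^2\sqrt{mN}}\Big)^{-1}e_1,\qquad \hat\phi(\zeta)=\zeta-\frac1{\hat g(\zeta)}. \tag{2.3}$$

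**Theorem 2.** *Let Assumption 1 hold and let $\mathcal D\subset\mathbb U$ be compact. There are $C_{\mathcal D},\epsilon_0>0$, depending only on $\mathcal D$, with the following property. If $d^{-1/2}\le\epsilon\le\epsilon_0$ and $M$ is any matrix of rank at most $2\epsilon d$, then with probability at least $1-10e^{-d\epsilon^2}$,*
$$\sup_{\mathcal D}|g/\hat g-1|\le C_{\mathcal D}\,\epsilon .$$

In the setting of Proposition 1, this says that
$$|\hat\phi(\zeta)-\phi_\mu(\zeta)|\le C_{\mathcal D}\,\epsilon\,|\zeta-\phi_\mu(\zeta)|,\qquad \zeta\in\mathcal D. \tag{2.4}$$

### 2.3. Extrapolation to zero

Fix $\delta\in(0,1/20]$ and set
$$\eta=2^{-1-1/\delta},\qquad k=1+\lceil\delta\log_2(1/\epsilon)\rceil,\qquad\sigma=\tfrac4\pi(1-2\delta)\log(1/\epsilon).$$
For a function $h$ on the arc $\Gamma=\{e^{i\omega}:\eta\le\omega\le\pi-\eta\}$, define
$$Q_\epsilon(h)=\frac1\pi\Re\int_\eta^{\pi-\eta}(h\psi)(e^{i\omega})\,d\omega,\qquad \psi(w)=(1-w^2)^k\,\frac{2\{1-\cos(\sigma\operatorname{artanh}\sqrt w)\}}{\sigma^2w}.$$

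**Lemma 1.** *Let $\sigma\ge2$ and $r>0$, and let $\mu$ be a finite measure on $[0,\infty)$. Suppose $|h(w)-\phi_\mu(rw)|\le A\epsilon$ on $\Gamma$. Then, with $\mathrm{Rem}=4\epsilon^\delta\{A+\sqrt2|\phi_\mu(ir)|\}$,*
$$-\mathrm{Rem}\le Q_\epsilon(h)-\mu(\{0\})\le\frac{4r}{\sigma^2}\int_{t>0}t^{-1}d\mu+\mathrm{Rem}.$$

Cauchy's formula removes the hidden variables stronger than $r$, and $\psi$ suppresses the weaker ones. The choice of $1-\cos$ comes from the equality case of Bernstein's inequality.

> **Algorithm 1.** Input: $\mathbf X,\mathbf Y,j,\gamma,\delta,\epsilon$.
> 1. Compute $\hat\phi$ from (2.3), and set $r=1+\eta$.
> 2. Compute $\hat q_j=Q_\epsilon(\hat\phi(r\,\cdot))$.
> 3. Reject $H_0$ if $|\hat\phi(ir)|>2\gamma^2+1$ or $\hat q_j>4(1+2\delta)\gamma^2/\sigma^2$.

When $K$ is small we use a *fitting test* instead. Let $\mathcal D_0=\{|\zeta-3i|\le1\}$, and let $\theta\ge0$ be a known lower bound on the strengths. The test accepts $H_0$ if (2.4) holds on $\mathcal D_0$ for some measure $\mu_0$ with $\int t^{-1}d\mu_0\le\gamma^2$ and at most $K$ atoms, all positive and at least $\theta$.

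## 3. Statistical guarantees

### 3.1. The minimal signal strength

We begin with a bound for finite samples.

**Theorem 3.** *Let Assumptions 1 and 2 hold. There is $\epsilon_0=\epsilon_0(\gamma,\delta)>0$ such that the following holds whenever $d^{-1/2}\vee(K/d)\le\epsilon\le\epsilon_0$. With probability at least $1-10e^{-d\epsilon^2}$, Algorithm 1 accepts if $H_0$ is true, and rejects if*
$$q_j\ge(1+10\delta)\frac{\pi^2\gamma^2}{\log^2(\epsilon^{-2})}.$$

For a given design, consider all models that satisfy Assumptions 1 and 2 and whose strengths are all at least $\theta$. Let $\rho^*(K,\theta)$ be the infimum of the $\rho$ for which some test has worst-case type I and type II errors summing to at most $1/4$. Taking $\theta=0$ leaves the strengths unrestricted.

In the rest of this subsection, $d\to\infty$ and $m\vee N\le d^{C_0}$ for a fixed $C_0$. Only the lower bounds use the latter condition in Theorems 4 and 5. They hold even when $\tau$ is known.

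**Theorem 4.** *If $K/\log d\to\infty$ and $K\le\sqrt d$, then*
$$\rho^*(K,0)=(1+o(1))\,\frac{\pi^2\gamma^2}{\log^2d}.$$
*The optimal sum of errors tends to $0$ when $\rho$ exceeds this value by a fixed factor, and to $1$ when $\rho$ falls short of it by a fixed factor.*

**Theorem 5.** *Let $m\ge N$.*

*(a) Uniformly over $1\le K\le\sqrt N$, with constants depending only on $\gamma$ and $C_0$,*
$$\rho^*(K,0)\asymp\frac{N^{-1/(4K+2)}}{(K\wedge\log N)^2}.$$

*(b) For fixed $K\ge1$, uniformly over $\theta\ge0$,*
$$\rho^*(K,\theta)\asymp N^{-1/2}\big\{(\theta\wedge1)\vee N^{-1/(4K+2)}\big\}^{-2K}.$$

**Remark 1 (The cost of weak hidden variables).** Let $\tau=1$ and $n_j\asymp N\asymp n\le m$. With $B^*$ known, a chi-squared test detects $\|\Theta^*_{j\cdot}\|_2^2$ of order $\sqrt m/n$. One hidden variable of unrestricted strength raises this to $\sqrt m/n^{2/3}$, and two raise it to $\sqrt m/n^{3/5}$. The cost saturates at $\sqrt{m/n}/\log^2n$ once $K\gtrsim\log n$. For fixed $K$, the condition $\Lambda_K\gtrsim\sqrt{m/n}$ restores the oracle rate, with any positive constant. By part (b), no lower bound of smaller order does so.

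**Corollary 6.** *In the setting of Theorem 4, let $p\le n/2$ and suppose $\gamma_j\le\gamma$ for all $j\notin S_*$. Fix $\delta'\in(0,1)$. If*
$$\min_{j\in S_*}q_j\ge(1+\delta')\pi^2\gamma^2/\log^2d,$$
*then Algorithm 1, applied to each feature with $\epsilon^2=\log(pd)/d$ and small $\delta$, recovers $S_*$ with probability tending to one. If $1+\delta'$ is replaced by $1-\delta'$, every selector has worst-case error probability at least $1/2-o(1)$.*

### 3.2. Variable selection when $p$ exceeds $n$

In this subsection $d=m\wedge n\to\infty$ and $|S_*|\le s_*$. Put $b_*=\lceil s_*(s_*+K)\log^3d\rceil$ and $\bar s=s_*b_*$, and suppose $\bar s\le p$.

**Assumption 3.**

(a) For all $|J|\le\bar s$, the eigenvalues of $n^{-1}\mathbf X_J^T\mathbf X_J$ lie in a fixed interval $[\kappa_-,\kappa_+]\subset(0,\infty)$.

(b) For all $J\supseteq S_*$ with $|J|=\bar s$, model (2.1) with design $\mathbf X_J$ satisfies Assumption 2, and $\gamma_j\le\gamma$ for $j\in J\setminus S_*$.

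(c) $s_*^2(s_*+K)\log p\le d^{\nu}$ for a fixed $\nu\in(0,1/2]$.

> **Algorithm 2.** Set $J=\emptyset$ and $\epsilon=2\sqrt{\bar s\log p/d}$.
> 1. For each $j\notin J$, compute $\hat g$ for feature $j$ in the design $\mathbf X_{J\cup\{j\}}$. Give it the score $(\Re+\Im)\{1-2i\hat g(2i)\}$.
> 2. Add the $b_*$ features with the highest scores to $J$.
> 3. After $s_*$ rounds of steps 1 and 2, apply Algorithm 1 to each feature of $\mathbf X_J$ and return those rejected.

**Theorem 7.** *Let Assumptions 1 and 3 hold. Fix $\delta'\in(0,1)$ and put $\beta_*=\pi^2\gamma^2\tau^2\sqrt{m/n}/\log^2d$.*

*(a) If $\min_{j\in S_*}\|\Theta^*_{j\cdot}\|_2^2\ge(1+\delta')\beta_*/\{\kappa_-(1-\nu)^2\}$, then Algorithm 2 with small $\delta$ recovers $S_*$ with probability tending to one.*

*(b) Suppose $K/\log d\to\infty$ and $m\vee n\le d^{C_0}$. Over models with $\min_{j\in S_*}\|\Theta^*_{j\cdot}\|_2^2\ge(1-\delta')\beta_*/\kappa_+$, every selector has worst-case error probability at least $1/2-o(1)$.*

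The two bounds have the same order. Their constants agree when $\kappa_\pm\to1$ and $s_*$, $K$ and $\log p$ are $d^{o(1)}$.

## 4. Extension to heteroscedastic noise

Suppose now that the rows of $\mathbf E$ are independent $N(0,\Sigma_E)$, where $\Sigma_E$ is unknown and need not be diagonal. Define $\tau^2=\|\Sigma_E\|_F/\sqrt m$. Let $\hat a$ and $\hat b^2$ be the mean and variance of the eigenvalues retained in Section 2.2. Replace $\hat g$ in (2.3) by
$$\hat g(\zeta)=e_1^T\big\{\zeta+\zeta^{-1}-(\widetilde{\mathbf Y}\widetilde{\mathbf Y}^T-\hat a)/\hat b\big\}^{-1}e_1. \tag{4.1}$$

**Theorem 8.** *Let $m\ge n^2$. Replace Assumption 1 by the Gaussian model above, with $\|\Sigma_E\|\le C_1\tau^2$ for a fixed $C_1\ge1$. With the estimator (4.1), Theorems 2–5, Corollary 6 and Theorem 7 remain true, with unspecified constants also depending on $C_1$.*

In particular, the constant $\pi^2$ is unchanged. No incoherence condition on $B^*$ is needed.

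## 5. Discussion

Identifying the features with a direct effect does not require recovering the hidden variables. The price of leaving their strengths unrestricted is set by their number and by $\gamma$.

Several questions remain open. We have not determined the rate for small $K$ when $m\ll N$, or the exact constant when $K\asymp\log d$. The proofs use Gaussian errors, and Assumption 3(c) is probably stronger than necessary. Finally, $\epsilon_0$ in Theorem 3 is very small, so using the test at moderate sample sizes would require a separate calibration.

## Appendix A. A relative error bound for the resolvent

We work on a compact neighborhood of $\mathcal D$ in $\mathbb U$. Write $R=b^{-1/2}\widetilde{\mathbf Y}=M+E$. The rows of $E$ are independent $N(0,\varsigma\Sigma)$, where $\varsigma=(mN)^{-1/2}$ and $\Sigma=\Sigma_E/\tau^2$. With $\bar c=c\vee c^{-1}$, we have $\varsigma m=c$, $\varsigma N=1/c$ and $\varsigma\bar c=1/d$.

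### A.1. Proof of Theorem 2

Here $\Sigma=I$. Put $\alpha=\zeta+c$, $\beta=1+1/(c\zeta)$ and $z=\alpha\beta$. The quantities $|\alpha|$, $|\beta|$ and $\Im z=(1-|\zeta|^{-2})\Im\zeta$ are bounded below, and $|z|\le C\bar c$. Define
$$\mathcal L=\begin{pmatrix}\alpha&-R\\-R^T&\beta\end{pmatrix},\qquad\mathcal L_0=\begin{pmatrix}\zeta&-M\\-M^T&1\end{pmatrix}.$$
The blocks of $G=\mathcal L^{-1}$ are
$$G_{11}=\beta(z-RR^T)^{-1},\qquad G_{12}=G_{21}^T=(z-RR^T)^{-1}R,\qquad G_{22}=\alpha(z-R^TR)^{-1}.$$
Since $x/|z-x|^2\le C\bar c$ for $x\ge0$, we have $\|G_{12}\|\le C\sqrt{\bar c}$.

Let $(u,v)=\mathcal L^{-1}(e_1,0)$ and $(u_0,v_0)=\mathcal L_0^{-1}(e_1,0)$. Then $g=e_1^Tu_0$, and $\tilde g=e_1^Tu$ is the estimator (2.3) computed with the true $\tau$.

*Step 1: concentration.* The spectral theorem gives $\Im(\tilde g/\beta)=-\Im z\,\|u\|^2/|\beta|^2$ and $\Im(\alpha\tilde g)=-\Im z\,\|v\|^2$, and likewise for $\mathcal L_0$. Hence
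$$\|u\|^2\le C|\beta\tilde g|,\qquad\|v\|^2\le C|\alpha\tilde g|,\qquad\|u_0\|^2+\|v_0\|^2\le C|g|. \tag{A.1}$$
The ratio $\tilde g/\beta$ lies in the lower half-plane, so $\log\tilde g$ is well defined. The differential of $\tilde g$ is $2u^T(dR)v$. By (A.1), $\log\tilde g$ is a Lipschitz function of the standardized noise, with constant $C\sqrt{\varsigma\bar c}=C/\sqrt d$.

Put $g_*=\exp\mathbb E\log\tilde g$. Gaussian concentration and $|e^x-1|\le|x|e^{|x|}$ yield
$$\|(\tilde g/g_*)^{\pm1}-1\|_{L^l}\le C\sqrt{l/d},\qquad1\le l\le d. \tag{A.2}$$

*Step 2: bias.* We have $\tilde g-g=(u_0,v_0)^T(\mathcal L_0-\mathcal L)(u,v)$. Gaussian integration by parts gives, for general $\Sigma$,
$$\mathbb E\tilde g-g=\mathbb E\big[\Delta_1u_0^Tu+v_0^T\Delta_2v+\varsigma(u_0^TG_{12}\Sigma v+u^TG_{12}\Sigma v_0)\big], \tag{A.3}$$
where $\Delta_1=\varsigma\operatorname{tr}(\Sigma G_{22})-\alpha+\zeta$ and $\Delta_2=\varsigma(\operatorname{tr}G_{11})\Sigma-(\beta-1)I$. By (A.1), the last term inside the expectation is at most $C|g\tilde g|^{1/2}/d$.

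Let $\mathcal T=\varsigma\operatorname{tr}(RG_{21})$. Then $\alpha\varsigma\operatorname{tr}G_{11}=\mathcal T+1/c$ and $\beta\varsigma\operatorname{tr}G_{22}=\mathcal T+c$. Therefore
$$\Delta_1=(\mathcal T-1/\zeta)/\beta,\qquad\Delta_2=\alpha^{-1}(\mathcal T-1/\zeta)I.$$
A rank-one change of $R$ changes $\mathcal T$ by at most $C\varsigma|z|\le C/d$. Removing $M$ thus changes it by at most $C\epsilon$. The Efron–Stein inequality over the $d$ rows or columns gives $\operatorname{Var}\mathcal T\le C/d$.

When $M=0$, integration by parts gives
$$\mathbb E\mathcal T=\varsigma^2\mathbb E[\operatorname{tr}G_{11}\operatorname{tr}G_{22}+\operatorname{tr}(G_{12}G_{21})].$$
Multiplying by $z$ yields $\mathbb E[(\mathcal T-\zeta)(\mathcal T-1/\zeta)]=O(1/d)$. Since $\Im\mathcal T\le0$, we have $|\mathbb E\mathcal T-\zeta|\ge\Im\zeta$, and so $\mathbb E\mathcal T=1/\zeta+O(1/d)$.

For general $M$ it follows that $\|\mathcal T-1/\zeta\|_{L^2}\le C\epsilon$. By (A.1), (A.3) and the Cauchy–Schwarz inequality,
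$$|\mathbb E\tilde g-g|\le C\epsilon\,(|g|\,\mathbb E|\tilde g|)^{1/2}. \tag{A.4}$$

*Step 3: uniformity.* By (A.2) and (A.4), $|g-g_*|\le C\epsilon(|g|+|g_*|)$. Thus $\|g/\tilde g-1\|_{L^l}\le C\epsilon$ for $l=d\epsilon^2$. The function $g/\tilde g-1$ is analytic in $\zeta$. Its supremum on a compact set is therefore at most a constant times the integral of its modulus over a neighborhood. By the Minkowski and Markov inequalities, the supremum is at most $C\epsilon$ with probability at least $1-e^{-d\epsilon^2}$.

*Step 4: unknown variance.* With probability at least $1-4e^{-d\epsilon^2}$, the $d$ leading eigenvalues of $EE^T$ lie in an interval of length $C$ and have mean $\bar c+O(\epsilon)$. This follows from the standard bounds for extreme Gaussian singular values and for $\chi^2_{mN}$. For $h=\lceil2\epsilon d\rceil$, Weyl's inequalities give
$$\lambda_{i+h}(EE^T)\le\lambda_i(RR^T)\le\lambda_{i-h}(EE^T). \tag{A.5}$$
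Hence $\varrho=\hat\tau^2/\tau^2=1+O(\epsilon/\bar c)$.

The map $\zeta\mapsto z$ is conformal on $\mathbb U$, so $\varrho z(\zeta)=z(\zeta')$ with $|\zeta'-\zeta|\le C\epsilon$. Then $\hat g(\zeta)=\varrho\,\tilde g(\zeta')\beta(\zeta)/\beta(\zeta')$. The logarithmic derivatives of $\beta$ and $g$ are at most $2/\Im\zeta$ in modulus, so Step 3 completes the proof. ∎

### A.2. Proof of Theorem 8

The lower bounds persist because the class contains $\Sigma_E=\tau^2I$. The upper bounds use the noise only through Theorem 2, so it suffices to prove that theorem.

Now $d=N$, $1/c\le N^{-1/2}$, $\|\Sigma\|\le C_1$ and $\varsigma\operatorname{tr}\Sigma^2=c$. Put $c'=\varsigma\operatorname{tr}\Sigma\le c$. Take $\beta=1$ and $\alpha=z=c'+\zeta+1/\zeta$. Steps 1 and 3, the identity (A.3) and the bound on its last term are unchanged.

For symmetric $Q$ with $\|Q\|\le C_1$, the Hanson–Wright inequality and a net of the sphere in $\mathbb R^N$ give
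$$\mathbb P\{\|EQE^T-\varsigma\operatorname{tr}(Q\Sigma)I\|>Cy\}\le2e^{-Ny},\qquad y\ge1. \tag{A.6}$$

*The term $\Delta_1$.* As before, removing $M$ changes it by $O(\epsilon)$. For $M=0$, put $\mathcal S=N^{-1}\operatorname{tr}G_{11}$. The identity $G_{22}=I+E^TG_{11}E$ and (A.6) with $Q=\Sigma$ show that
$$\varsigma\operatorname{tr}(\Sigma G_{22})=c'+\mathcal S+O_{L^2}(1/c).$$
Integration by parts gives $z\mathbb E\mathcal S-1=\mathbb E[\mathcal S\,\varsigma\operatorname{tr}(\Sigma G_{22})]+O(1/N)$. Hence $\mathbb E[(\mathcal S-\zeta)(\mathcal S-1/\zeta)]=O(N^{-1/2})$. Since $\Im\mathcal S\le0$ and $\operatorname{Var}\mathcal S\le C/N$, we get $\|\Delta_1\|_{L^2}\le C\epsilon$.

*The term $\Delta_2$.* It equals $\Sigma$ times a scalar of modulus at most $C/c$. Let $P$ project onto the row space of $M$. Then $P^\perp v=P^\perp E^Tu$ and $z\|u\|^2-\|v\|^2=\bar u^Te_1$. Therefore
$$\|Pv\|^2\le|\tilde g|+\|z-EP^\perp E^T\|\,\|u\|^2 .$$
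The operator norm here has bounded moments by (A.6), because $\varsigma\operatorname{tr}(P\Sigma)\le C$. Also
$$|v_0^T\Sigma v|\le C\|v_0\|\|Pv\|+\|EP^\perp\Sigma v_0\|\|u\|,\qquad\mathbb E\|EP^\perp\Sigma v_0\|^2\le C\|v_0\|^2.$$
With (A.1), these bounds prove (A.4).

*Location and scale.* Let $W=EE^T-c'I$. Then $\mathbb E\operatorname{tr}W=0$ and $N^{-1}\mathbb E\operatorname{tr}W^2=1+1/N$. Truncate the eigenvalues of $W$ at the constant in (A.6), which changes these expectations by an exponentially small amount. By interlacing, resampling one row of $E$ changes either normalized truncated trace by $O(1/N)$.

McDiarmid's inequality, (A.6) and (A.5) now give $\hat a/b=c'+O(\epsilon)$ and $\hat b/b=1+O(\epsilon)$, with probability at least $1-6e^{-N\epsilon^2}$. The change of argument in Step 4 finishes the proof. ∎

## Appendix B. Proofs of the upper bounds

### B.1. Proof of Lemma 1

For $|w|=1$ and $y\ge0$, we have $|w-y|\ge(1+y)|w-1|/2$. Also $(\Re-\Im)\frac{ir}{ir-t}\ge\frac r{r+t}$. Thus
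$$|w-1|\,|\phi_\mu(rw)|\le2\int\frac{r}{r+t}\,d\mu\le2\sqrt2\,|\phi_\mu(ir)|. \tag{B.1}$$

The function $\psi$ is analytic in the unit disk, continuous on its closure and real on $[-1,1]$. It satisfies $\psi(0)=1$, and $0\le\psi(y)\le4/(\sigma^2y)$ on $(0,1)$. By Cauchy's formula,
$$\frac1\pi\Re\int_0^\pi\phi_\mu(re^{i\omega})\psi(e^{i\omega})\,d\omega=\mu(\{0\})+\int_{(0,r)}\psi(t/r)\,d\mu(t).$$
It remains to show that the left side is within $\mathrm{Rem}$ of $Q_\epsilon(h)$.

In the disk, $|\Im\operatorname{artanh}|\le\pi/4$. Schwarz's lemma then gives $|\psi(w)|\le|1-w^2|^k\epsilon^{2\delta-1}\le4\epsilon^{\delta-1}$. Replacing $\phi_\mu(r\,\cdot)$ by $h$ on $\Gamma$ therefore costs at most $4A\epsilon^\delta$.

On the two omitted arcs, $|1-w^2|^{k-1}\le(2\eta)^{k-1}\le\epsilon$. By (B.1), they contribute at most $4\sqrt2\,\epsilon^{2\delta}|\phi_\mu(ir)|$. ∎

### B.2. Proof of Theorem 3 and its consequences

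Since $\operatorname{rank}M\le K+1\le2\epsilon d$, we may work on the event (2.4) with $\mathcal D=r\Gamma$.

Suppose $|\hat\phi(ir)|\le2\gamma^2+1$. Then (2.4) bounds $|\phi_\mu(ir)|$, and (B.1) bounds $\phi_\mu$ on $r\Gamma$. So Lemma 1 applies with $\mathrm{Rem}\le C\epsilon^\delta<4\delta\gamma^2/\sigma^2$, provided $\epsilon_0$ is small.

Under $H_0$ we have $|\phi_\mu(ir)|\le r\gamma^2$, so the supposition holds. Moreover $\hat q_j\le4(r+\delta)\gamma^2/\sigma^2$ with $r\le1+\delta$, and the test accepts. Conversely, acceptance implies
$$q_j<4(1+3\delta)\gamma^2/\sigma^2\le(1+10\delta)\pi^2\gamma^2/\log^2(\epsilon^{-2}).$$
This proves Theorem 3.

Taking $\epsilon^2=(\log d)/d$ gives the upper bound in Theorem 4. Taking $\epsilon^2=\log(pd)/d$ and a union bound over the features gives the first part of Corollary 6. ∎

### B.3. Upper bounds in Theorem 5

Take $\epsilon=3/\sqrt N$ and work on the event (2.4) for $\mathcal D_0$. The fitting test accepts under $H_0$. We bound $q_j$ whenever it accepts, with fitted measure $\mu_0$.

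The function $\phi_{\mu_0}$ is bounded on $\mathcal D_0$. Hence so are $\hat\phi$ and $\phi_\mu$, and $\Delta=\phi_\mu-\phi_{\mu_0}$ is $O(\epsilon)$ there. Write $\Delta=P/\prod_l(\zeta-t_l)$, where the $t_l$ are the $K'\le2K$ positive atoms of the two measures and $\deg P\le K'$.

The maximum principle, applied to $P/(\zeta-3i)^{K'}$ outside $\mathcal D_0$, gives $\max_{|\zeta|\le1}|P|\le4^{K'}\max_{\mathcal D_0}|P|$. Therefore
$$|\Delta(\zeta)|\le C\epsilon\prod_l\frac{16(1+t_l)}{|\zeta-t_l|},\qquad|\zeta|\le1. \tag{B.2}$$

For (a), fix $\delta=1/20$. For $r\le1$ and $w\in\Gamma$, (B.2) gives $|\Delta(rw)|\le r\epsilon(C_2/r)^{2K+1}$, where $C_2\ge1$ does not depend on $K$. Choose $r=eC_2\epsilon^{1/(2K+1)}$.

If $r\le1$, the bound equals $r\epsilon'$ with $\epsilon'=e^{-(2K+1)}$. Apply Lemma 1, with $\epsilon'$ in place of $\epsilon$ and $h=\phi_{\mu_0}(r\,\cdot)$, to both $\mu_0$ and $\mu$. Both $|\phi_{\mu_0}(ir)|$ and $|\phi_\mu(ir)|$ are at most $(\gamma^2+1)r$. We obtain
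$$q_j\le Cr\{K^{-2}+(\epsilon')^\delta\}\le Cr/K^2.$$
If $r>1$, then $\epsilon^{1/(2K+1)}$ is bounded below, and Theorem 3 gives the required bound.

For (b), setting $\zeta=0$ in (B.2) gives $q_j\le C\epsilon\{16(1+\theta)/\theta\}^{2K}$. When $\theta<N^{-1/(4K+2)}$, use part (a) instead. ∎

### B.4. Proof of Theorem 7(a)

There are at most $2p^{\bar s}$ pairs $(J,j)$ with $|J|<\bar s$ and $j\notin J$. For each pair, the mean matrix has rank at most $s_*+K$, and Theorem 2 fails with probability at most $10p^{-2\bar s}$. We work on the event that it holds for all pairs, with $\mathcal D=(1+\eta)\Gamma\cup\{2i\}$.

Fix a round. Put $N=n-|J|$ and $x_j=P_{\mathbf X_J}^\perp\mathbf X_j/\|P_{\mathbf X_J}^\perp\mathbf X_j\|$. Since $\Theta^*\mathbf H^T=0$, we have $g(\zeta)=x_j^T(\zeta-\Omega)^{-1}x_j$, where
$$\Omega=\Omega_1+b^{-1}P_{\mathbf X_J}^\perp\mathbf H\mathbf H^TP_{\mathbf X_J}^\perp,\qquad\Omega_1=b^{-1}P_{\mathbf X_J}^\perp\mathbf X\Theta^*\Theta^{*T}\mathbf X^TP_{\mathbf X_J}^\perp.$$
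Up to $O(\epsilon)$, the score of feature $j$ is $x_j^T\Omega(\Omega+2)(\Omega^2+4)^{-1}x_j$. This lies in $[h_j,2h_j]$, where $h_j=x_j^T\Omega(\Omega+2)^{-1}x_j$.

By Assumption 3(a), the Gram matrix of any $b_*$ of the $x_j$ has eigenvalues in $[\kappa_-/\kappa_+,\kappa_+/\kappa_-]$. The $h_j$ of the added features therefore sum to at most $C(s_*+K)$. So the lowest accepted score is at most $C/(s_*\log^3d)+C\epsilon$.

Suppose $T=S_*\setminus J$ is not empty. The range of $\Omega_1$ lies in the span of $\{x_j:j\in T\}$, and $t/(t+2)$ is operator monotone. Hence
$$\sum_{j\in T}h_j\ge\frac{\kappa_-}{\kappa_+}\cdot\frac{\operatorname{tr}\Omega_1}{2+\operatorname{tr}\Omega_1}\ge\frac1{C\log^2d}.$$
By Assumption 3(c), $\epsilon s_*\le d^{-1/12+o(1)}$. So some member of $T$ is added in this round.

After $s_*$ rounds, $J\supseteq S_*$. In the final design, $n_j\ge\kappa_-n$ and $\log(\epsilon^{-2})\ge(1-\nu-o(1))\log d$. The argument of Section B.2 is deterministic on our event, and it completes the proof. ∎

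## Appendix C. Proofs of the lower bounds

### C.1. Priors and an interpolation lemma

Take $\tau=1$. Let $\mu=q\delta_0+\sum_{a=1}^{K_0}w_a\delta_{t_a}$, where $w_a\ge0$, $t_a>0$ and $K_0=O(\log d)$. Put $\omega_a=\sqrt{w_a/c}$ and $\lambda_a=t_a/\sqrt{mN}$. Draw independent standard Gaussian vectors $b_0,b_a\in\mathbb R^m$ and $z_a\in\mathbb R^{N-1}$, and set
$$\Psi^*_{j\cdot}=\sqrt{q/(cn_j)}\;b_0,\qquad B^*_{a\cdot}=b_a,\qquad\mathbf Z_{\cdot a}=\omega_ax_j+\sqrt{\lambda_a}\,Oz_a. \tag{C.1}$$
The other rows of $\Psi^*$ are zero. Then $\widetilde{\mathbf Y}$ is sufficient, and Assumption 2 holds almost surely with rank $K_0$.

With probability tending to one, the Gram matrices of the $b_a$ and of the $z_a$ are $m(I+o(1))$ and $N(I+o(1))$ in operator norm. On this event:

- the realized $q_j$ is $(1+o(1))q$;
- every strength is at least $(1-o(1))\min_at_a$;
- if $q=0$, then $\gamma_j^2\le(1+o(1))\sum_aw_a/t_a$.

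It remains to bound the total variation distance between two such mixtures.

**Lemma 2.** *Let the parameters $q,w_a,t_a$ of $\mu_s$ be continuous in $s\in[0,1]$ and continuously differentiable in $(0,1)$. Suppose that $t_a\le t_*$ for a fixed $t_*<1$, that $w_a\le d$, and that each $t_a$ and $\sqrt{w_a}$ has total variation at most $d$. Let $P_s$ be the law of $\widetilde{\mathbf Y}$ under (C.1), and put $\mathcal M_\ell(s)=\int t^\ell d\mu_s$. Then for some $L=O(\log d)$ and some $C=C(t_*)$,*
$$\mathrm{TV}(P_0,P_1)\le C\int_0^1\Big\{\frac{\sqrt m}{c+q(s)}\sum_{0\le\ell<L}|\dot{\mathcal M}_\ell(s)|+\sum_a|\dot t_a(s)|\Big\}ds+o(1).$$

*Proof. Step 1: the characteristic function.* Let $\xi\in\mathbb R^m$ and $T\in\mathbb R^{(N-1)\times m}$ be dual to the first and remaining rows of $\widetilde{\mathbf Y}$, and put $A=T^TT$. Then
$$\hat P_s=\exp\{-\tfrac12(1+q/c)\|\xi\|^2-\tfrac12\|T\|_F^2\}\prod_aF(\omega_a,\lambda_a).$$
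To describe $F$, put $D=-\lambda A$ and $G=(I-D)^{-1}$, and let $e_\beta=\exp(i\omega\beta^T\xi-\lambda\beta^TA\beta/2)$ with $\beta\sim N(0,I_m)$. Gaussian integration gives
$$F=\mathbb Ee_\beta=(\det G)^{1/2}e^{-\omega^2\xi^TG\xi/2},\quad\mathbb E[\beta e_\beta]=i\omega G\xi F,\quad\mathbb E[\beta\beta^Te_\beta]=(G-\omega^2G\xi\xi^TG)F.$$
Define $\mathcal R$ by
$$\log F=-\frac{\omega^2}2\sum_{0\le\ell<L}\xi^TD^\ell\xi+\sum_{1\le\ell<L}\frac{\operatorname{tr}D^\ell}{2\ell}+\mathcal R. \tag{C.2}$$
The identities $G=\sum_{\ell<L}D^\ell+D^LG$ and $DG^2=G^2-G$ yield
$$F\,\partial_\omega\mathcal R=i\,\mathbb E[\xi^TD^L\beta\,e_\beta],\qquad F\,\lambda\partial_\lambda\mathcal R=\tfrac12\mathbb E\big[\{\beta^TD^L\beta+i(L-1)\omega\,\xi^TD^L\beta\}e_\beta\big]. \tag{C.3}$$
For fixed $\beta$, the function $e_\beta$ is itself a characteristic function in $(\xi,T)$.

*Step 2: polynomial multipliers.* For a polynomial $P=\sum_\alpha p_\alpha x^\alpha$, put $\|P\|_\circ^2=\sum_\alpha\alpha!\,|p_\alpha|^2$. This equals $\mathbb E|P|^2$ at independent standard complex Gaussian arguments.

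By the orthogonality of Hermite polynomials, $P(x)e^{-\|x\|^2/2}$ is the Fourier transform of a function with $L^1$ norm at most $\|P\|_\circ$. Multiplying by a characteristic function does not increase this norm. If $P$ is homogeneous of degree $l$ in $\xi$, the variance $1+q/c$ in the first row improves the bound by the factor $(1+q/c)^{-l/2}$.

We claim that for $\ell\le\sqrt d$,
$$\|\xi^TA^\ell\xi\|_\circ^2\le Cm(mN)^\ell,\qquad\|\operatorname{tr}A^\ell\|_\circ^2\le C\ell(mN)^\ell\quad(\ell\ge1). \tag{C.4}$$
Expand $\xi^TA^\ell\xi$ as a sum of products of $2\ell+2$ variables. Shared row indices pair the $2\ell$ entries of $T$, and shared column indices pair all the variables. Call these matchings $\Pi_1$ and $\Pi_2$. Their union is a path.

Wick's formula expresses the squared norm as a sum over the permutations $\pi$ that preserve the two $\xi$ positions. The summand is
$$(N-1)^{\#(\Pi_1,\pi\Pi_1)}\,m^{\#(\Pi_2,\pi\Pi_2)},$$
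where $\#$ counts the connected components of the union. The path has two automorphisms, so each pair $(\pi\Pi_1,\pi\Pi_2)$ occurs at most twice.

For matchings of $2l$ points, $\sum_{\Pi'}x^{\#(\Pi,\Pi')}=\mathbb E(\chi_x^2)^l=x(x+2)\cdots(x+2l-2)$. The squared norm is thus at most
$$2m\prod_{l=1}^\ell(N+2l)(m+2l)\le2m(mN)^\ell e^{4\ell^2/d}.$$
For the trace, the union is a cycle with $2\ell$ automorphisms preserving both matchings. The same count proves the second bound in (C.4).

*Step 3: differentiation.* By (C.2), $\partial_s\hat P_s$ is a sum of three kinds of terms. We bound the $L^1$ norms of their inverse Fourier transforms by Step 2.

First, the terms quadratic in $\xi$, including the one involving $q$, sum to
$$-\frac1{2c}\sum_{\ell<L}(-1)^\ell\dot{\mathcal M}_\ell\,(mN)^{-\ell/2}\,\xi^TA^\ell\xi\;\hat P_s.$$
They contribute at most $C\sqrt m\,(c+q)^{-1}\sum_{\ell<L}|\dot{\mathcal M}_\ell|$.

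Second, the trace terms contribute at most $C\sum_a\sum_{\ell\ge1}\sqrt\ell\,t_*^{\ell-1}|\dot t_a|$.

Third, consider the remainders (C.3). At complex Gaussian $T$, the matrix $D^L$ is symmetric, so $\mathbb E\|D^L\|_F^2=\frac12\|\xi^TD^L\xi\|_\circ^2\le Cmt_a^{2L}$. Consequently
$$\mathbb E_\beta\|\xi^TD^L\beta\|_\circ^2\le Cmt_a^{2L},\qquad\mathbb E_\beta\|\beta^TD^L\beta\|_\circ^2\le Cm^2t_a^{2L}.$$
The remainders therefore contribute at most
$$CLm\,t_*^{L-1}\sum_a\{|\dot\omega_a|+(1+\omega_a)|\dot t_a|\}.$$
Since $m\vee N\le d^{C_0}$, the integral of this over $s$ is $o(1)$ when $L$ is a large multiple of $\log d$.

To finish, integrate $\partial_s\int\varphi\,dP_s$ over $s$ for Schwartz functions with $|\varphi|\le1$, and take the supremum over $\varphi$. ∎

### C.2. Lower bound in Theorem 4

Fix $\delta\in(0,1)$. In this proof, put
$$\sigma=\tfrac2\pi(1+\delta)\log d,\qquad k=\lceil\tfrac\delta4\log d\rceil,\qquad u_a=a\pi/\sigma,\qquad q=4(1-\delta)\gamma^2/\sigma^2.$$
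Define $U$ by $\log\cosh U=4/\delta$. Let $\mu_0$ and $\mu_1$ be the sums of
$$q\cosh^{-2k}(u_a)\,\delta_{\tanh^2u_a}$$
over the odd and the even integers $a$ with $|u_a|\le U$, respectively. Together they have $O(\log d)$ atoms, which is less than $K$ for large $d$. We have $\mu_0(\{0\})=0$, $\mu_1(\{0\})=q$ and
$$\int t^{-1}d\mu_0\le q\sum_{a\text{ odd}}\sinh^{-2}u_a\le q\,\frac{\sigma^2}{\pi^2}\cdot\frac{\pi^2}4=(1-\delta)\gamma^2.$$

To compare moments, let $\Phi(u)=\cosh^{-2k}(u)\tanh^{2\ell}(u)$. In the strip $|\Im u|\le\pi/4$, we have $|\tanh u|\le1$ and $|\cosh u|^2\ge\frac12\cosh(2\Re u)$. Integrating $\sigma\Phi(u)/\sin(\sigma u)$ around the strip gives
$$\Big|\sum_{a\in\mathbb Z}(-1)^a\Phi(u_a)\Big|\le\frac{C\sigma2^k}{\sinh(\sigma\pi/4)}\le C\sigma d^{-1/2-\delta/4}.$$
The terms with $|u_a|>U$ sum in absolute value to at most $C\sigma\cosh^{-k}U\le C\sigma/d$. So every moment of $\mu_1-\mu_0$ is $O(d^{-1/2-\delta/4})$, uniformly in $\ell$.

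Apply Lemma 2 to $\mu_s=(1-s)\mu_0+s\mu_1$, with $t_*=\tanh^2U$. All atoms are kept as hidden variables along the path, and they do not move. Moreover,
$$\int_0^1\frac{\sqrt m}{c+sq}\,ds\le\min\Big\{\sqrt N,\ \frac{\sqrt m}q\log\Big(1+\frac qc\Big)\Big\}\le C\sqrt d\log^3d.$$
Hence $\mathrm{TV}(P_0,P_1)\to0$. Since $q=(1-\delta)(1+\delta)^{-2}\pi^2\gamma^2/\log^2d$ and $\delta$ is arbitrary, the theorem follows. ∎

### C.3. Lower bounds in Corollary 6 and Theorem 7(b)

The two priors of Section C.2 have supports $\emptyset$ and $\{j\}$. It remains to check the confounding bound for the other features. In Corollary 6, (C.1) gives $|x_l^T\mathbf Zv|\le|x_j^T\mathbf Zv|$ for every $l$. The bound $\int_{t>0}t^{-1}d\mu\le(1-\delta)\gamma^2$ holds for $\mu_1$ as well as $\mu_0$, so the claim follows.

For Theorem 7(b), construct the priors from the single column $\mathbf X_1$, so that $N=n$ and $n_1\le\kappa_+n$. Write $\mathbf Z=x_1\omega^T+\mathbf W$. We have $\bar s\log p+K_0=o(n)$. The Gaussian singular value bound and a union bound therefore show that, with probability tending to one,
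$$\|P_{\mathbf X_{J\cup\{1\}}}\mathbf Wv\|\le o(1)\|\mathbf Wv\|\qquad\text{for all }v\text{ and all }|J|=\bar s.$$
It follows that
$$\|P_{\mathbf X_J}\mathbf Zv\|\le(\sqrt{1-\delta}\,\gamma+o(1))\|\mathbf Wv\|,\qquad\|P_{\mathbf X_J}^\perp\mathbf Zv\|\ge(1-o(1))\|\mathbf Wv\|.$$
This gives Assumption 3(b). Under the second prior $1\in J$, so the term $\mathbf X\Psi^*P_{B^*}$ in $\mathbf H$ affects neither $P_{\mathbf X_J}^\perp\mathbf H$ nor $\gamma_l$ for $l\ne1$. Formula (2.2) converts $q$ into the stated signal strength. ∎

### C.4. Lower bounds in Theorem 5

By monotonicity in $K$, we may assume $K\le\log N$. We need a path of measures that have only $K$ positive atoms and share their first $2K$ moments. Clark measures [8] provide one.

For $s\in(0,1]$, let
$$\mathcal B(z)=z^{2K}\frac{z-\varrho}{1-\varrho z},\qquad\varrho=\frac{1-s}{1+s}.$$
Let $\nu_s$ put mass $1/|\mathcal B'(\xi)|$ at each solution of $\mathcal B(\xi)=1$. Partial fractions give
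$$\frac{1+\mathcal B(z)}{1-\mathcal B(z)}=\int\frac{\xi+z}{\xi-z}\,d\nu_s(\xi).$$
So $\nu_s$ is a probability measure on the circle whose Fourier coefficients of orders $1,\dots,2K-1$ vanish. Its atoms are $1$ and $e^{\pm i\vartheta_a}$ for $1\le a\le K$, where
$$K\vartheta_a-\arctan\{s\cot(\vartheta_a/2)\}=(a-\tfrac12)\pi.$$
The mass at $e^{i\vartheta}$ is $\big[2K+s/\{\sin^2(\vartheta/2)+s^2\cos^2(\vartheta/2)\}\big]^{-1}$.

These formulas extend continuously to $s=0$. As $s$ runs from $0$ to $1$, the angle $\vartheta_a$ increases from $(2a-1)\pi/(2K)$ to $2a\pi/(2K+1)$. These ranges are disjoint, and $\sin(\vartheta_a/2)\ge(2a-1)/(2K)$. It follows that the angles, the masses, and the square roots of the masses at $e^{\pm i\vartheta_a}$ have derivatives bounded by a fixed polynomial in $K$.

For $V>0$ and $r\le1/2$, let $\mu_s$ be $V$ times the image of $\nu_s$ under $e^{i\vartheta}\mapsto r\sin^2(\vartheta/2)$. Then
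$$\mu_0(\{0\})=0,\qquad\mu_1(\{0\})=\frac V{2K+1},\qquad\min_at_a\ge\frac r{4K^2},\qquad\int t^{-1}d\mu_0\le\frac{5KV}r.$$
The moments of order below $2K$ do not depend on $s$. The derivative bounds then give $\sum_\ell|\dot{\mathcal M}_\ell|\le CV(2r)^{2K}$, with $C$ absolute. Also $\sum_a\int|\dot t_a|\le r$. For bounded $V$, Lemma 2 yields
$$\mathrm{TV}(P_0,P_1)\le C\sqrt N\,V(2r)^{2K}+Cr+o(1). \tag{C.5}$$

For (a), take $r=c_0N^{-1/(4K+2)}$ and $V=\gamma^2r/(10K)$, with $c_0$ a small constant. Then (C.5) is below $1/2$, and $\mu_1(\{0\})\ge\gamma^2r/(30K^2)$.

For (b), put $\theta_*=\theta\vee N^{-1/(4K+2)}$. Suppose first that $\theta_*$ is below a small constant depending on $K$. Take $r=8K^2\theta_*$ and $V=c_0N^{-1/2}r^{-2K}$, so that $V\le c_0r$. For small $c_0$, both priors satisfy the constraints and (C.5) is below $1/2$. This gives the separation $N^{-1/2}\theta_*^{-2K}$ up to a constant.

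Otherwise the claimed rate is $N^{-1/2}$. The path $\mu_s=sq\delta_0$ has no hidden variables, and Lemma 2 gives $\mathrm{TV}(P_0,P_1)\le C\sqrt Nq+o(1)$. Taking $q=c_0N^{-1/2}$ completes the proof. ∎
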